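# Bounds on the Number of Generalized Shapes Needed for Motion Planning Among Disjoint Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Generalized Shape Expansion (GSE) planner replaces collision checking by a region built from one distance and one circular cone per obstacle. Its completeness analysis rests on an integer $q$, the number of successive shapes needed to reach the goal from any free point. We determine how large $q$ can be for a fixed number of convex obstacles that lie away from the workspace walls and are separated by gaps of at least $\delta$. For uniformly fat obstacles, the worst case has order $\delta^{-1}$ in the plane and order $\delta^{-2/3}$ in every fixed dimension $d\ge3$. Under the same assumptions, the planner's two-sided edge rule is exponentially stronger: with suitably placed vertices, $O(\log(1/\delta))$ edges join any two free points. This order is attained in the plane. Without fatness, both quantities have worst-case order $\delta^{-1}$, which is what balls already achieve.

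## I. Introduction

Sampling-based planners [1], [2] spend much of their effort verifying that segments are collision-free. One distance query certifies an entire ball of free configurations, a fact exploited by elastic bands [3], spherical expansion [4] and safe bubble covers [5]. Balls become small near obstacles, however. About $1/\delta$ of them are needed to cross a passage of unit length and width $\delta$.

The Generalized Shape Expansion (GSE) algorithm of Zinage and Ghosh [6] uses a larger region. It encloses each obstacle in a circular cone, and the obstacle limits motion only in the directions of that cone. Ramkumar, Zinage and Ghosh analyzed the probabilistic completeness of GSE in [7]. In [8] they formulated it in $d$ dimensions, studied its path cost, and proposed the variant GSE$^\star$. Their completeness argument iterates a visibility function $f$ until $f^{(q)}(X_{\text{goal}})$ is the whole free space. The integer $q$ counts the stages through which the planner must progress, and [8] asserts only that it is finite.

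Counting intermediate points is a standard step in roadmap analysis [9], and the count is understood for exact visibility. De Berg, Matoušek and Schwarzkopf [10] showed that the worst-case number of segments needed among $m$ disjoint open convex obstacles is $\Theta(m)$, whatever the gaps. The effect of fatness on path length is studied in [11], [12]. These results do not bound $q$, because a cone can hide directions that are in fact free. To our knowledge, no bound on $q$ better than the $O(1/\delta)$ obtained from balls has been given.

In this paper we ask how many generalized shapes are needed. We count both the one-sided steps that define $q$ and the edges of the GSE graph, which may use the shapes at both endpoints. Fix the dimension and the number of obstacles. Let the obstacles be convex, mutually separated by at least $\delta$, and away from the walls. The worst-case orders as $\delta\to0$ are as follows.

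| Obstacles | Iterates $q$ | GSE edges |
|---|---|---|
| $\alpha$-fat, $d=2$ | $\Theta(\delta^{-1})$ | $\Theta(\log(1/\delta))$ |
| $\alpha$-fat, $d\ge3$ | $\Theta(\delta^{-2/3})$ | $O(\log(1/\delta))$ |
| not necessarily fat, $d\ge2$ | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-1})$ |

The upper bounds hold for every fixed $\alpha>0$ and require no smoothness. The lower bounds use two $1/5$-fat obstacles for $q$, seven $1/20$-fat obstacles for planar edges, and $4d-3$ obstacles for the last row.

The exponent $2/3$ comes from a maneuver like tacking in a sailboat. When direct motion into a narrowing gap is hidden by a cone, nearly sideways motion remains possible, provided that $d\ge3$. Our analysis of this maneuver adapts a device from the Kohn–Serfaty game for motion by curvature [13].

The bounds also have an algorithmic consequence. On certain planar problems, GSE needs $\Omega(1/\delta)$ iterations for every sample sequence if it stores only steered points. If it also stores the samples, $O(\log(1/\delta))$ well-chosen samples suffice.

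Section II formulates the problem. Section III bounds the number of edges, and Section IV bounds $q$. Section V constructs the worst-case environments, and Section VI concludes.

## II. Problem Description

### A. Environments

Let $d\ge2$ and $\mathbb X=[-3,3]^d$, with diameter $D=6\sqrt d$. We assume the following.

- The obstacles $K_1,\dots,K_m$, $m\ge2$, are nonempty compact convex subsets of $[-1,1]^d$.
- Any two obstacles are at distance at least $\delta$, where $0<\delta\le1/2$.

An obstacle is *$\alpha$-fat*, for $0<\alpha\le1/2$, if it contains a ball whose radius is $\alpha$ times the obstacle's diameter. The letters $C,c$ denote positive constants that depend only on $d$, $m$ and, where fatness is assumed, $\alpha$. The Euclidean norm is $|\cdot|$.

For $X\in\mathbb X_{\text{free}}=\mathbb X\setminus\bigcup_iK_i$, let $r_i(X)=\operatorname{dist}(X,K_i)$. Let $n_i(X)$ be the unit vector from the nearest point of $K_i$ toward $X$. We write $r_{(k)}(X)$ for the $k$th smallest distance, with $r_{(3)}=\infty$ if $m=2$. Thus $r_{(1)}$ is the *clearance*.

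The function $r_i$ is convex and 1-Lipschitz on $\mathbb R^d$, and it has the continuous gradient $n_i$ outside $K_i$. Hence
$$r_i(Y)\ge r_i(X)+n_i(X)\cdot(Y-X).\tag{1}$$
In particular, if $r_i\le M$ at both points $X\pm\lambda e$, where $|e|=1$ and $\lambda>0$, then
$$|n_i(X)\cdot e|\le (M-r_i(X))/\lambda.\tag{2}$$

### B. Generalized Shape

Let $\theta_i(X)$ be the largest angle between $-n_i(X)$ and $p-X$ over $p\in K_i$.

**Definition 1 (Generalized shape).** The obstacle $K_i$ *blocks* a vector $u\ne0$ at $X$ if the angle between $u$ and $-n_i(X)$ is at most $\theta_i(X)$. The shape $\mathcal S_X$ consists of $X$ and all free points $Y$ such that $|Y-X|\le r_i(X)$ for every $K_i$ that blocks $Y-X$ at $X$.

This is the region of Algorithm 2 in [8], with the convention that a direction on the surface of a cone is blocked.

If the ray from $X$ in direction $u$ meets $K_i$, then $K_i$ blocks $u$. Consequently, the segment $[X,Y]$ is free whenever $Y\in\mathcal S_X$. Also, every $p\in K_i$ satisfies $-n_i(X)\cdot(p-X)\ge r_i(X)$, so $\cos\theta_i(X)\ge r_i(X)/D$. Therefore
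$$n_i(X)\cdot u>-r_i(X)|u|/D\quad\Longrightarrow\quad K_i\text{ does not block }u\text{ at }X.\tag{3}$$

### C. Visibility Function and Edges

**Definition 2 (Moves and edges).**

- A *move* $X\to Y$ is a pair of free points with $Y\in\mathcal S_X$. The least number of successive moves from $X$ to $Y$ is $N(X,Y)$.
- A *GSE edge* is a pair of free points with $\mathcal S_X\cap\mathcal S_Y\cap[X,Y]\ne\emptyset$. The least number of edges in a chain from $X$ to $Y$ is $E(X,Y)$.

The steering step of GSE is a move, and every move is an edge. A move with $|Y-X|<r_{(1)}(X)$ is a *ball move*. A segment of length $\ell$ and clearance at least $w$ can be traversed by at most $1+\ell/w$ ball moves.

The visibility function of [8] is $f(S)=\{X\in\mathbb X_{\text{free}}:\mathcal S_X\cap S\ne\emptyset\}$. The least $q$ with $f^{(q)}(X_{\text{goal}})=\mathbb X_{\text{free}}$ is therefore
$$q=\sup_{X\in\mathbb X_{\text{free}}}N(X,X_{\text{goal}}).$$

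### D. Problem Statement

The task is to find the worst-case growth of $q$ and of $\sup_{X,Y}E(X,Y)$ as $\delta\to0$, with $d$, $m$ and $\alpha$ fixed.

**Observation 1.** Some restriction on the obstacles is needed even for finiteness. Take a planar annulus with a small opening, and a point of its inner wall whose antipode also lies on the wall. Near that point $\theta=\pi$, so a move at most doubles the clearance. Starting points can have arbitrarily small clearance, and hence $q=\infty$.

## III. Chains of GSE Edges

The size of a ball is controlled by the nearest obstacle. In this section we show that GSE edges can pass the two nearest obstacles at logarithmic cost. Fatness will let us keep away from the third.

### A. Sliding Between Two Obstacles

For two designated obstacles $K_1,K_2$, define
$$\nu=n_2-(n_1\cdot n_2)\,n_1 .$$

**Lemma 1.** *Let $Q$ and $Q+u$ be free. Suppose that the closed ball of radius $|u|$ about $Q$ lies in $\mathbb X$ and meets no obstacle other than $K_1,K_2$. If*
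$$|n_1(Q)\cdot u|\le\tfrac14 r_{(1)}(Q+u),\qquad \nu(Q)\cdot u\ge-\frac{r_2(Q)|u|}{2D},\tag{4}$$
*then $N(Q,Q+u)\le2$.*

*Proof.* If $|n_1\cdot u|\ge|u|/2$, then $|u|\le r_{(1)}(Q+u)/2$, and two ball moves suffice.

Otherwise put $u'=u-(n_1\cdot u)n_1$, so that $|u|/2<|u'|\le|u|$. We have $n_1\cdot u'=0$ and $n_2\cdot u'=\nu\cdot u>-r_2(Q)|u'|/D$. By (3), $Q\to Q+u'$ is a move. By the first condition in (4), $Q+u'\to Q+u$ is a ball move. ∎

### B. Routes That Avoid Triple Junctions

Three disjoint fat convex bodies can be simultaneously close only near a set of codimension two.

**Lemma 2.** *For any three $\alpha$-fat obstacles $K_i,K_j,K_k$, there is an affine subspace $F$ of dimension $d-2$ such that*
$$g(X):=\max\{r_i(X),r_j(X),r_k(X)\}\ge c\operatorname{dist}(X,F)\qquad(X\in\mathbb R^d).$$

*Proof.* Let the convex function $g$ attain its minimum $g_0>0$ at $O$. Put $t=2g_0$, $T=\{g\le t\}$, $s=10/\alpha$ and $A=3(s+1)$. We first show that $T$ contains no $(d-1)$-dimensional disc of radius $At$.

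Suppose it does. Choose coordinates and units so that $t=1$ and the disc is centered at the origin in $\{x_d=0\}$. Each of the three obstacles comes within distance 1 of every point of the disc. Its diameter is therefore at least $2A-2\ge s$, and its support function $h$ satisfies
$$h(u)\ge A|u'|-1\qquad\text{for unit vectors }u=(u',u_d).$$

Shrink the obstacle's inscribed ball toward a point of the obstacle of norm at most 1, by the ratio of $s$ to the obstacle's diameter. This gives a ball of radius 10 inside the obstacle. In particular, the obstacle contains a point $a$ with $|a|\le s+1$ and $|a_d|\ge10$.

For two of the three obstacles, $a_d$ has the same sign, say positive. For each of these two we check that $h(u)\ge2u_d$.

- If $|u'|\ge3/A$, then $h(u)\ge2$.
- If $|u'|<3/A$ and $u_d<0$, then $u_d<-1/2$, so $h(u)\ge-1\ge2u_d$.
- If $|u'|<3/A$ and $u_d>0$, then $u_d>1/2$, so $h(u)\ge a\cdot u\ge10u_d-1\ge2u_d$.

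Both obstacles thus contain $(0,\dots,0,2)$, contradicting disjointness.

By John's theorem [14], the convex body $T$ contains an ellipsoid whose concentric $d$-fold dilate contains $T$. The two shortest semi-axes of this ellipsoid are less than $At$. Hence $T$ lies within distance $2dAt$ of a $(d-2)$-dimensional affine subspace $F$ through $O$.

For any $X$, convexity gives $O+(g_0/g(X))(X-O)\in T$. It follows that $\operatorname{dist}(X,F)\le4dA\,g(X)$. ∎

**Definition 3 (Regular segment).** A unit-speed segment $P(t)=P_0+te$, $0\le t\le L$, in $[-2,2]^d$ is *regular* if its clearance is at least $\delta/4$ and
$$r_{(3)}(P(t))\ge c_0\operatorname{dist}(t,Z)\qquad(0\le t\le L)\tag{5}$$
for some set $Z\supset\{0,L\}$ of at most $\binom m3+2$ real numbers. The constant $c_0=c_0(d,m,\alpha)\le1/D$ is fixed in the next proof.

**Lemma 3.** *For every free $X\in(-2,2)^d$, there is a point $X'$ with $X\to X'$ and $X'\to X$ that is joined to the boundary of $[-2,2]^d$ by a path of at most $C$ segments. The path lies in that cube and has clearance at least $\delta/4$. If the obstacles are $\alpha$-fat, all its segments can be chosen regular.*

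*Proof.* If $r_{(1)}(X)\ge\delta/4$, take $X'=X$. Otherwise let $K_1$ be the nearest obstacle and take $X'=X+(\delta/4)n_1(X)$. The other obstacles are farther than $3\delta/4$ from $X$, so $X\to X'$ by (3). The clearance of $X'$ exceeds $\delta/4$, so $X'\to X$ is a ball move.

Let $K_i^+$ be the closed $\delta/4$-neighborhood of $K_i$. Form a polytope $G_i$ by intersecting $[-3/2,3/2]^d$ with $m$ supporting half-spaces of $K_i^+$. Their outer normals are $n_i(X')$ and the directions of the shortest vectors from $K_i$ to the other obstacles. These polytopes are pairwise disjoint, and $X'$ lies in none of their interiors. Every point outside their interiors has clearance at least $\delta/4$.

Choose a two-dimensional plane $\Pi$ through $X'$, and follow a ray from $X'$ in $\Pi$. Whenever the ray crosses the interior of some $G_i$, replace the chord by a boundary arc of the polygon $G_i\cap\Pi$. This gives the required path.

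In the fat case, take the subspaces $F$ of Lemma 2 for all triples, and choose the direction of $\Pi$ uniformly at random. The least singular value of the orthogonal projection from the direction space of $\Pi$ onto $F^\perp$ is almost surely positive. Its distribution does not depend on $F$. By a union bound, some choice of $\Pi$ makes all these singular values at least $c$.

Each $F$ then meets $\Pi$ in a single point $z_F$, and $\operatorname{dist}(P,F)\ge c|P-z_F|$ for $P\in\Pi$. For a segment of the path, let $Z$ consist of $0$, $L$ and the parameters of the projections of the points $z_F$ onto its line. Lemma 2 gives (5) for a suitable $c_0$. ∎

The shell $\mathbb X\setminus(-2,2)^d$ has clearance at least 1, so at most $C$ ball moves join any two of its points. Lemma 3 therefore reduces all upper bounds to bounds for single segments. In particular, without any fatness assumption,
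$$E(X,Y)\le N(X,Y)\le C/\delta.\tag{6}$$

### C. Logarithmic Bound on the Number of Edges

**Theorem 1.** *Under the assumptions of Section II-A, if the obstacles are $\alpha$-fat, then $E(X,Y)\le C\log(1/\delta)$ for all free $X,Y$.*

*Proof.* It suffices to join the ends of a regular segment. We first divide the segment into at most $C\log(1/\delta)$ pieces such that, at every point of a piece of length $\ell$,
$$\ell\le\min\{1,r_{(3)}/3\},\qquad \ell\,|n_i\cdot e|\le r_i/10\quad\text{for all }i.\tag{7}$$

For each $i$, consider the convex function $r(t)=r_i(P(t))$. Cut $[0,L]$ at the endpoints of the intervals $\{r\le2^k\delta\}$ and $\{|r'|\le2^k\delta\}$ for all integers $k\ge-2$. There are at most $C\log(1/\delta)$ cuts, because $r\le D$ and $|r'|\le1$.

On each resulting interval $J$ we have $\max r\le2\min r$. Moreover, either $|r'|\le\delta/4\le r$ throughout $J$, or $r'$ has constant sign and $\max|r'|\le2\min|r'|$. In the latter case,
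$$|J|\max|r'|\le2(\max r-\min r)\le2\min r.$$
In both cases $|J|\,|r'|\le Dr$ on $J$.

Next, cut at all points $\zeta$ and $\zeta\pm2^k\delta$ in $[0,L]$, where $\zeta\in Z$ and $k\ge0$. This adds at most $C\log(1/\delta)$ cuts. Each interval now satisfies $|J|\le\delta+\operatorname{dist}(J,Z)\le Cr_{(3)}$. Dividing every interval of the common refinement into a bounded number of equal parts gives (7).

Let $[U,V]$ be a piece, with $V=U+\ell e$, and number the obstacles by distance from $U$. By (7), each $r_i$ varies by a factor of at most $\exp(0.1)$ on the piece. For $Q,Q'\in[U,V]$, it follows that
$$|n_1(Q)\cdot(Q'-Q)|\le r_1(Q)/10\le r_{(1)}(Q')/4 .$$
The obstacles other than $K_1,K_2$ are at distance at least $2\ell$ from $Q$. Lemma 1 therefore gives $N(Q,Q')\le2$ whenever $\nu(Q)\cdot(Q'-Q)\ge0$.

If $\nu(U)\cdot e\ge0$, two moves lead from $U$ to $V$. If $\nu(V)\cdot e\le0$, two moves lead from $V$ to $U$. Otherwise, by continuity, $\nu(Q)\cdot e=0$ at some $Q\in[U,V]$, and two moves lead from $Q$ to either end. In every case $E(U,V)\le4$. ∎

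## IV. Iterates of the GSE Visibility Function

The preceding proof lets the geometry choose the direction in which each piece is crossed. To bound $q$, we must cross it in a prescribed direction.

### A. Tacking

At any point and for any vector $v$, one of $\pm v$ has nonnegative inner product with $\nu$. The slack in (4) allows this vector to be tilted slightly forward. As in the game of [13], we cannot choose the sign, so we take $v$ tangent to a level curve of a potential. Either sign then loses only a second-order amount. Our level curves are translates of the grim reaper, the translating solution of curve shortening.

**Lemma 4.** *Let $e,z$ be orthonormal, let $0<w\le b\le\ell\le1$, and put*
$$\mathcal R=\{Q_0+te+sz:\ 0\le t\le2\ell,\ |s|\le2b\}.$$
*Suppose that the following hold at every point of $\mathcal R$.*

- *The clearance is at least $w/5$.*
- *The closed ball of radius $b$ lies in $\mathbb X$ and meets no obstacle other than $K_1,K_2$.*
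- *$|n_1\cdot e|\le w/\ell$, $|n_2\cdot e|\le w/\ell$ and $|n_1\cdot z|\le3w/b$.*

*Then*
$$N(Q_0,Q_0+\ell e)\le C\Big(\frac1{b\ell}+\frac bw\Big).$$

*Proof.* For $Q=Q_0+te+b\varphi z$ with $|\varphi|<\pi/2$, define
$$\Psi(Q)=t+b\log\cos\varphi\le t.$$
Set $\beta=\ell/(40D)$ and $a=\beta b/4$. Suppose that $\Psi(Q)\ge0$ and $t<\ell$, as is the case at $Q_0$. Let $v=e\sin\varphi+z\cos\varphi$. Choose the sign for which $\pm\nu(Q)\cdot v\ge0$, and put
$$u=a(\pm v+\beta e).$$
Then $a/2\le|u|\le2a\le b$.

The coordinates of $Q+u$ are $t'=t\pm a\sin\varphi+a\beta$ and $\varphi'=\varphi\pm(a/b)\cos\varphi$. Between $\varphi$ and $\varphi'$, the cosine is at least $\frac12\cos\varphi$. In particular, $|\varphi'|<\pi/2$. Since $(\log\cos)''=-1/\cos^2$, Taylor's formula gives
$$b\log\cos\varphi'\ge b\log\cos\varphi\mp a\sin\varphi-2a^2/b .$$
The terms that depend on the sign cancel in $\Psi$, leaving
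$$\Psi(Q+u)-\Psi(Q)\ge a\beta-2a^2/b=\beta^2b/8.\tag{8}$$
Hence $0\le t'\le\ell+b$, and $Q+u\in\mathcal R$.

We now verify (4). First,
$$|n_1\cdot u|\le4w|u|/b\le2\beta w\le w/20.$$
Second, $|\nu\cdot e|\le2w/\ell$, so
$$\nu\cdot u\ge-\frac{2a\beta w}{\ell}=-\frac{aw}{20D}\ge-\frac{r_2(Q)|u|}{2D}.$$
Thus $N(Q,Q+u)\le2$ by Lemma 1.

Repeat this step until $t\ge\ell$. By (8), at most $1+8\ell/(\beta^2b)\le C/(b\ell)$ steps are taken. The final point lies in $\mathcal R$ within distance $3b$ of $Q_0+\ell e$. At most $Cb/w$ ball moves complete the path. ∎

### B. Advancing Along a Segment

Tacking needs the gap to remain narrow over some lateral distance. If the gap widens instead, the widening itself makes a long forward move available. The next lemma combines the two cases.

**Lemma 5.** *Let $d\ge3$, and let $P\in[-2,2]^d$ have clearance at least $\delta/4$. Number the obstacles by distance from $P$, and put $w=r_2(P)$. Suppose that $|e|=1$, that $0<\lambda\le\min\{1,r_{(3)}(P)\}$, and that*
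$$r_i(P\pm\lambda e)\le2r_i(P)\qquad(i=1,2).$$
*Then, with $\ell=\lambda/1000$,*
$$N(P,P+\ell e)\le C\Big(\log\frac1\delta+\min\Big\{\frac\lambda w,\ \frac1{\sqrt{\lambda w}}\Big\}\Big).\tag{9}$$

*Proof.* We first move away from the nearest obstacle. Put $h=\min\{w,\lambda\}/4$, $n=n_1(P)$ and $P'=P+hn$. By (2), $|n_i(P)\cdot e|\le r_i(P)/\lambda$ for $i=1,2$.

Consider $P+te+yn$ with $0\le t\le\ell$ and $0\le y\le h$. By (1), its distance from $K_1$ is at least $\delta/8+y$, and its distance from $K_2$ is at least $w/2-h\ge h$. Its distance from every other obstacle is at least $\lambda-\ell-h\ge h$. Ball moves therefore give
$$N(P,P')+N(P'+\ell e,P+\ell e)\le C\log(1/\delta),\qquad N(P',P'+\ell e)\le2+\lambda/w.$$

Set $b=\sqrt{w/\lambda}$, so that $b/w=1/(b\lambda)=1/\sqrt{\lambda w}$. If $b>\ell$, then $\lambda/w\le1000\,b/w$, and (9) follows. We may thus assume $b\le\ell$. Then $w\le b$ and $h=w/4$, and it remains to prove
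$$N(P',P'+\ell e)\le Cb/w.\tag{10}$$
All moves below take place within $\lambda/10$ of $P$. The walls and the obstacles other than $K_1,K_2$ therefore do not interfere.

Since $d\ge3$, there is a unit vector $z$ orthogonal to both $e$ and $n_1(P')$. Choose its sign so that $n_2(P')\cdot z\ge0$. Write $\langle t,s\rangle=P'+te+sz$, and put $\eta=w/100$. For $i=1,2$ we have
$$w/4\le r_i(P')\le5w/4,\qquad r_i(\langle\pm\lambda,0\rangle)\le3w .$$
For $|t|\le3\ell$ and $s\ge0$, convexity together with (1) and (2) gives
$$r_i(\langle t,0\rangle)\le r_i(P')+\eta,\qquad r_i(\langle t,s\rangle)\ge r_i(P')-\eta.\tag{11}$$
In particular, $r_1,r_2\ge w/5$ within distance $2\eta$ of this half-strip.

*Case 1: $r_j(\langle0,8b\rangle)>3w$ for some $j\in\{1,2\}$.* Let $k$ be the other index, and put
$$B=\langle-\ell,0\rangle,\qquad Q=\langle0,8b\rangle+\eta\,n_k(P').$$
By (1) and (11), $r_k(Q)\ge r_k(P')+\eta\ge r_k(B)$. Also $r_j(Q)\ge3w-\eta\ge r_j(B)$. Applying (1) at $Q$, we obtain
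$$n_i(Q)\cdot(Q-B)\ge r_i(Q)-r_i(B)\ge0\qquad(i=1,2).$$
By (3), a single move leads from $Q$ to $2Q-B=\langle\ell,16b\rangle+2\eta\,n_k(P')$.

The segments from $P'$ to $Q$ and from $2Q-B$ to $\langle\ell,0\rangle$ have length at most $17b$. They lie within $2\eta$ of the half-strip. Traversing them by ball moves proves (10).

*Case 2: $r_i(\langle0,8b\rangle)\le3w$ for $i=1,2$.* By convexity, $r_1,r_2\le3w$ on the triangle with vertices $\langle\pm\lambda,0\rangle$ and $\langle0,8b\rangle$. For $0\le t\le2\ell$ and $b\le s\le5b$, this triangle contains $\langle t\pm\lambda/4,s\rangle$ and $\langle t,s\pm b\rangle$. Hence (2) gives, at $\langle t,s\rangle$,
$$|n_i\cdot e|\le12w/\lambda\le w/\ell,\qquad |n_i\cdot z|\le3w/b.$$
Lemma 4 now leads from $\langle0,3b\rangle$ to $\langle\ell,3b\rangle$ in at most $Cb/w$ moves. Ball moves along the two lateral segments complete the proof of (10). ∎

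### C. Bound on the Number of Iterates

The minimum in (9) is largest at $\lambda=w^{1/3}$, and it decays geometrically over dyadic scales on either side. This lets us sum the costs without losing a logarithmic factor.

**Theorem 2.** *Under the assumptions of Section II-A, if $d\ge3$ and the obstacles are $\alpha$-fat, then $N(X,Y)\le C\delta^{-2/3}$ for all free $X,Y$. In particular, $q\le C\delta^{-2/3}$ for every goal.*

*Proof.* It suffices to traverse a regular segment $P(t)$ from $t=0$ to $t=L$, since the reverse of a regular segment is also regular.

Put $w_j=2^j\delta/4$ for $j\ge0$. Let $Z_j$ consist of $Z$ and the endpoints of all nonempty intervals
$$\{t\in\mathbb R:\ r_i(P(t))\le w_k\},\qquad 1\le i\le m,\quad 0\le k\le j+1 .$$
Then $|Z_j|\le C(j+1)$.

We proceed in stages. At a parameter $t<L$, define the *level* $j$ by $w_j\le r_{(2)}(P(t))<w_{j+1}$, and put $\lambda=c_0\operatorname{dist}(t,Z_j)$.

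- If $\lambda\le\delta$, advance by $\min\{\delta/8,L-t\}$ with one ball move.
- If $\lambda>\delta$, advance by $\lambda/1000$ using Lemma 5. This does not pass $L$, because $L\in Z_j$.

To see that Lemma 5 applies, note first that $\lambda\le\min\{1,r_{(3)}(P(t))\}$ by (5) and $c_0\le1/D$. Each of the two nearest obstacles satisfies $w_k\le r_i(P(t))<w_{k+1}$ for some $0\le k\le j$. The definition of $Z_j$ then gives $r_i(P(t\pm\lambda))\le w_{k+1}\le2r_i(P(t))$.

Consider the stages of the second kind that have level $j$ and $2^p\le\lambda<2^{p+1}$. They start within $2^{p+1}/c_0$ of $Z_j$, and their starting parameters are at least $2^p/1000$ apart. There are therefore at most $C(j+1)$ of them. The same argument bounds the number of stages of the first kind and level $j$ by $C(j+1)$.

Only $C\log(1/\delta)$ values of $j$ and of $p$ occur, and
$$\sum_{p\in\mathbb Z}\min\{2^p/w_j,\ (2^pw_j)^{-1/2}\}\le Cw_j^{-2/3}.$$
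By (9), the total number of moves is at most
$$C\log^4(1/\delta)+C\sum_{j\ge0}(j+1)\,w_j^{-2/3}\le C\delta^{-2/3}.\qquad∎$$

## V. Worst-Case Environments

Shapes are preserved by similarities. We therefore describe each environment at a convenient size, inside a correspondingly enlarged workspace. A fixed rescaling restores the setting of Section II and changes the separation by a constant factor.

### A. The Cone and Lid

Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. For small $\epsilon,\rho>0$, define
$$K_1=\{|x|\le100,\ -100\le y\le-\epsilon|x|\},\qquad K_2=\{|x|\le1,\ \epsilon\rho\le y\le1\}.$$
These bodies are $1/5$-fat, and their distance is $\epsilon\rho$. The gap under the lid is
$$\Gamma=\{|x|<1,\ -\epsilon|x|<y<\epsilon\rho\}.$$

**Lemma 6.** *There is $c_1\in(0,1/10]$, depending only on $d$, such that the following holds for $\epsilon,\rho\le c_1$. Let $X=(x,y)\to X'=(x',y')$ be a move with $X'\in\Gamma$, $|x'|\le c_1$ and $|x|>\max\{|x'|,\rho\}$. Then*
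$$|x|\le2|x'|,\qquad |x|-|x'|\le4\epsilon|x'|+50|x'|^3.$$
*For $d=2$, the cubic term can be omitted.*

*Proof.* Write $X'-X=\tau(\xi,\kappa)$ with $\tau>0$ and $|\xi|=1$. Put $\hat x=x/|x|$, and let $\omega$ be the angle between $\xi$ and $-\hat x$. Then $\omega<\pi/2$ and $|x'|\ge|x|\sin\omega$.

Suppose that $|x|\ge1$. The free segment $[X,X']$ passes under the rim of the lid, so $|\kappa|\le2\epsilon$ and $|y|\le C\epsilon$. Thus $r_2(X)\le|x|-1+C\epsilon<\tau$, and $K_2$ cannot block the move. If $|x|\le2$, then also $r_1(X)\le C\epsilon<\tau$, and $K_1$ cannot block it either.

The case $|x|>2$ is impossible. Indeed, both $-n_2(X)$ and $X'-X$ would make an angle of at most $Cc_1$ with $(-\hat x,0)$. But $\theta_2(X)$ is bounded below, because $K_2$ contains a ball of radius $0.4$ and the workspace is bounded. For small $c_1$, the lid would block the move.

Suppose next that $|x|<1$. Then $X\in\Gamma$, and $r_1(X),r_2(X)\le2\epsilon|x|$. If $\tau\le2\epsilon|x|$, the conclusion holds without the cubic term. Otherwise neither obstacle blocks the move, and $|\kappa|\le1$.

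It remains to treat an unblocked move with $|x|\le2$ and $|\kappa|\le1$. Put $T=\tau+1-|x'|$, so that $0.8+|x|\le T\le3$. The ray from $X$ through $X'$ misses the lid. It is still under the lid after horizontal distance $T$, and hence
$$\kappa<(\epsilon\rho-y)/T.\tag{12}$$

Let $h=y+\epsilon|x|>0$. The nearest point of $K_1$ to $X$ lies on the generator in direction $\hat x$, and
$$n_1(X)=\frac{(\epsilon\hat x,1)}{\sqrt{1+\epsilon^2}},\qquad r_1(X)=\frac h{\sqrt{1+\epsilon^2}}.$$
The outer end of this generator is at distance at least 98 from $X$, so $\cos\theta_1(X)\le r_1(X)/98$. Since $K_1$ does not block the move,
$$\epsilon\cos\omega-\kappa<\sqrt2\,h/98\le h/T.$$
Adding (12) gives
$$\cos\omega<\frac{\rho+|x|}{0.8+|x|}\le\min\Big\{\frac34,\ \frac52|x|\Big\}.$$

For $d=2$ this is impossible, since $\omega=0$. For $d\ge3$ it gives $|x'|\ge|x|\sin\omega\ge|x|/2$, and then
$$|x|-|x'|\le|x|(1-\sin\omega)\le|x|\cos^2\omega\le50|x'|^3.\qquad∎$$

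**Theorem 3.** *For every $d\ge2$ and all sufficiently small $\delta$, there are two $1/5$-fat convex obstacles at distance $\delta$ and a goal for which*
$$q\ge c\,\delta^{-1}\quad(d=2),\qquad q\ge c\,\delta^{-2/3}\quad(d\ge3).$$

*Proof.* Take $\rho\le c_1/2$ and $X_{\text{goal}}=(0,\epsilon\rho/2)$. Consider any sequence of moves to the goal from a point with $|x|>1$, and trace it backward.

Suppose that the current point lies in $\Gamma$ and has $|x|\le2\rho$. By Lemma 6, its predecessor has $|x|<1$ and hence also lies in $\Gamma$. Moreover, $\max\{|x|,\rho\}$ increases by at most $8\epsilon\rho+400\rho^3$. This quantity must increase from $\rho$ to more than $2\rho$. Therefore
$$q\ge\frac1{8\epsilon+400\rho^2},$$
and $q\ge1/(8\epsilon)$ when $d=2$.

For $d\ge3$, take $\epsilon=\rho^2$, so that the separation is $\rho^3$. For $d=2$, fix $\rho=c_1/2$ and let $\epsilon\to0$. ∎

### B. The Iris

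We next construct a planar environment that is difficult to leave. Let $H$ be a regular hexagon of side 10, with vertices $V_k$ in counterclockwise order and indices modulo 6. In *frame $k$*, we have $V_k=(0,0)$ and $V_{k-1}=(-10,0)$, and $H$ lies above the $x$-axis. There are seven obstacles.

- The core $K_0$ is obtained from $H$ by moving every side inward by $\epsilon$.
- For each $k$, the blade $A_{k+1}$ is a triangle. In frame $k$, its vertices are $(2,-\epsilon)$, $(11/2,11\sqrt3/2)$, and the intersection of the lines $y=\sqrt3x$ and $y=\epsilon(3-2x)$.

In frame $k$, the blade $A_k$ lies in $\{x\le1,\ y\le0\}$, and its upper side runs from $(-10+O(\epsilon),0)$ to $(1,0)$. The blade $A_{k+1}$ lies in $\{y\ge\epsilon(3-2x)\}$. Nonadjacent blades remain a fixed distance apart, and all blades lie outside the interior of $H$. For small $\epsilon$, the obstacles are therefore separated by at least $\epsilon/2$. They are $1/20$-fat, since each blade tends to a triangle of diameter 11 and inradius greater than $0.8$.

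A free path can leave $H$ only through one of six *channels*. In frame $k$, the $k$th channel is
$$0<x\le1,\qquad 0<y<\min\{\sqrt3x,\ \epsilon(3-2x)\}.$$
Its inner opening lies in $\{x<2\epsilon\}$, and its closure is within $4\epsilon$ of each of $A_k$ and $A_{k+1}$. Define the depth $\operatorname{dep}(U)$ of a free point to be 0 in $H$, the local coordinate $x$ in a channel, and 1 elsewhere.

**Lemma 7.** *There is a constant $M$ such that, for small $\epsilon$ and every free $U$ with $\operatorname{dep}(U)\le1/16$:*

*(i) $U\to U'$ implies $\operatorname{dep}(U')\le\operatorname{dep}(U)+M\epsilon$;*

*(ii) $U'\to U$ implies $\operatorname{dep}(U')\le8\operatorname{dep}(U)+M\epsilon$.*

*Proof.* We take $M$ large and then $\epsilon$ small. Constants $C$ in this proof do not depend on $M$.

Suppose that one of the inequalities fails, and let $s\le3/4$ be its right-hand side. Going from $U$ to $U'$, the free segment contains a subsegment $[W_0,W_1]$ in the closure of some channel $k$, with
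$$x(W_0)\le\operatorname{dep}(U)+2\epsilon,\qquad x(W_1)=s .$$
Work in frame $k$. The slope $\kappa$ of the line $UU'$ satisfies $|\kappa|\le3/(M-2)\le1/10$. If the line stays in the channel from $W_1$ to $x=1$, then $|\kappa|\le12\epsilon$.

Call the line *clear* if its part from $W_1$ to $x=2$ misses $A_k\cup A_{k+1}$. A clear line has height $y_1\in(0,\epsilon)$ at $x=1$ and height less than $-\epsilon$ at $x=2$. Thus
$$\kappa<0,\qquad y_1+\epsilon<|\kappa|\le12\epsilon.\tag{13}$$
Its point with $x=-1$ has height between $2\epsilon$ and $25\epsilon$, and so belongs to $K_0$.

(i) Both blades are within $|U-W_0|+4\epsilon<|U-U'|$ of $U$. Neither can block the move, so the line is clear. Since $[U,W_1]$ is free, $-1<x(U)<1$.

By (13), $U$ lies above the upper side of $A_k$ at height at most $3|\kappa|$. The left end of this side is at distance at least 8 from $U$. The cone of $A_k$ at $U$ therefore has a vertical axis, and its half-angle satisfies
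$$\cos\theta\le3|\kappa|/8<|\kappa|/\sqrt{1+\kappa^2}.$$
So $A_k$ blocks the direction $(1,\kappa)$, a contradiction.

(ii) Write $U'=(x,y)$, so that $x\ge s\ge M\epsilon$. Either $U'$ lies in the channel or $|\kappa|\le12\epsilon$. In both cases $|y|\le C\epsilon$.

We claim that $K_0$ blocks $U-U'$ at $U'$. If $x\ge2$, the line is clear, and the ray from $U'$ through $U$ meets $K_0$. If $x<2$, the nearest point of $K_0$ lies on its side next to $V_kV_{k+1}$, so the cone axis is $(-\sqrt3/2,1/2)$. The far end of that side is seen at more than $60^\circ$ from the axis. The direction $(-1,-\kappa)$ is within $40^\circ$ of the axis, which proves the claim. Consequently,
$$x-\operatorname{dep}(U)-2\epsilon\le|U-U'|\le\operatorname{dist}(U',K_0).$$

Put $\sigma=\min\{x,2\}/2$. The point of $V_kV_{k+1}$ at distance $\sigma$ from $V_k$ is within $2\epsilon$ of $K_0$. Hence
$$\operatorname{dist}(U',K_0)\le\sqrt{x^2-x\sigma+\sigma^2}+C\epsilon\le x-\sigma/4+C\epsilon .$$
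The last two displays give $s\le\min\{x,2\}\le8\operatorname{dep}(U)+C\epsilon$. This is false for large $M$. ∎

**Theorem 4.** *For all sufficiently small $\delta$, there are seven $1/20$-fat convex obstacles in the plane, separated by at least $\delta$, and free points $X,Y$ with*
$$N(X,Y)\ge c/\delta,\qquad E(X,Y)\ge c\log(1/\delta).$$

*Proof.* Take $X$ of depth 0 and $Y$ of depth 1. The first bound follows from Lemma 7(i).

An edge $UU'$ provides a point $W$ with $U\to W$ and $U'\to W$. If $\operatorname{dep}(U)\le1/32$, the two parts of Lemma 7 give $\operatorname{dep}(U')\le8\operatorname{dep}(U)+9M\epsilon$. Exceeding depth $1/32$ therefore takes at least $c\log(1/\epsilon)$ edges. ∎

The verbal description of GSE in [8] adds the steered point to the vertex set. Line 12 of Algorithm 1 there adds the raw sample as well. This difference matters exponentially for the best possible sample sequence. We adopt the convention that a steered point lying on an obstacle is discarded.

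**Corollary 1.** *For all sufficiently small $\delta$, there is a planar problem with fourteen $1/20$-fat convex obstacles, separated by at least $\delta$, with the following properties.*

- *If GSE stores only steered points, every sample sequence needs at least $c/\delta$ iterations to produce a feasible path.*
- *If GSE also stores the samples, some sample sequence produces a feasible path in $C\log(1/\delta)$ iterations.*

*Proof.* Take two well-separated irises. Place the start at depth 0 in one and the goal at depth 0 in the other. Additional obstacles only shrink shapes, so Lemma 7 holds for each iris.

In the first version, every vertex present after $n$ iterations is reached in at most $n$ moves from the start or from the goal. If the graph joins them, some edge supplies a point reached in at most $n+1$ moves from both. This point has depth 1 for at least one iris. Lemma 7(i) then gives $n\ge c/\delta$.

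In the second version, take a chain of edges given by Theorem 1, and sample each of its vertices twice, in order. The first sample stores the point. On the second, the point is its own nearest vertex, so steering leaves it fixed and all its edges to existing vertices are added. ∎

### C. Stacked Plates

Finally, we show that fatness cannot be removed from Theorems 1 and 2.

**Theorem 5.** *For every $d\ge2$ and all sufficiently small $\delta$, there are $4d-3$ convex obstacles, separated by at least $\delta$, and free points $X,Y$ with $N(X,Y)\ge E(X,Y)\ge c/\delta$.*

*Proof.* Let $v$ range over the $2(d-1)$ signed coordinate vectors of $\mathbb R^{d-1}$. Assign them distinct numbers $b_v\in\{3,6,\dots,6(d-1)\}$. For a constant $R$ to be chosen, define
$$B_v=[-1,1]^{d-1}+[0,R]\,v,\qquad K_v^\pm=\{(x,\pm\epsilon(b_v+v\cdot x)):x\in B_v\}.$$
Add the block $K_*=\{|x|\le1/2,\ 7d\epsilon\le y\le1\}$.

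Points of two distinct bases can be within $\epsilon/2$ of each other only if both are within $\epsilon/2$ of the central cube. Over that cube, the heights of distinct plates differ by at least $\epsilon$, and the block lies at least $\epsilon$ above all of them. For small $\epsilon$, all obstacles are thus separated by at least $\epsilon/2$.

Let $\Gamma$ be the set of points with $|x|\le3/4$ lying strictly between the two innermost plates. At $X\in\Gamma$, each plate is within distance $C_1\epsilon$, where $C_1$ depends only on $d$. Its nearest point is the orthogonal projection of $X$ onto its hyperplane. The plate also contains a point at distance at least $R$ from $X$. Its cone therefore has axis $(-\epsilon v,\pm1)/\sqrt{1+\epsilon^2}$ and satisfies $\cos\theta\le C_1\epsilon/R$.

For any unit vector $(\xi,\eta)$, one of these axes has inner product with it equal to
$$\frac{\epsilon\|\xi\|_\infty+|\eta|}{\sqrt{1+\epsilon^2}}\ge\frac{\epsilon}{\sqrt{2d}}.$$
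Fix $R>C_1\sqrt{2d}$. Then every direction is blocked at $X$, and every move starting in $\Gamma$ has length at most $C_1\epsilon$.

For a small constant $c_2$, no move from outside $\Gamma$ ends in $\Gamma\cap\{|x|\le c_2\}$. Such a move would start at a point with $|x|>3/4$ and $|y|\le C\epsilon$, and it would have slope at most $C\epsilon$. As in the case $|x|>2$ of Lemma 6, the obstacle $K_*$ would block it. Its length would then be at most $|x|-1/2+C\epsilon$, which is too short.

It follows that every edge with an endpoint in $\Gamma\cap\{|x|\le c_2/2\}$ stays in $\Gamma$ and has length at most $2C_1\epsilon$. Joining the origin to a point outside $\Gamma$ takes at least $c/\epsilon$ edges. ∎

Together with (6), Theorems 1–5 establish every entry of the table in Section I.

## VI. Conclusion

For a fixed number of uniformly fat convex obstacles with separation $\delta$, the number of iterates of the GSE visibility function has worst-case order $\delta^{-1}$ in the plane and $\delta^{-2/3}$ in every higher fixed dimension. Using the shapes at both ends of an edge reduces the count to $O(\log(1/\delta))$. Without fatness, neither rule improves on balls in the worst case.

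Two questions remain open. We have shown the logarithm in Theorem 1 to be necessary only in the plane. Also, our upper bounds concern suitably placed vertices, and they do not bound the time that uniform sampling takes to find them. Corollary 1 suggests that a sampler designed to attain the logarithmic bound should be paired with a planner that keeps its samples, since steering alone can require order $1/\delta$ iterations.
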